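# Choice of Baseline in Doubly Robust Estimation and Ranking of Relative Contrasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relative treatment contrast can be learned from a convex loss that stays valid if either the propensity score or one baseline outcome level is modeled correctly. The loss of Liang and Yu (2020) covers two treatments, and its baseline is the sum of the two conditional means. We determine all baselines that can play this role, assuming no regularity of the loss. With two treatments, every baseline has an essentially unique convex doubly robust loss. With three or more, a doubly robust loss exists exactly when the baseline is an M-estimate of scale of the conditional means, and it is then essentially unique. It is convex in the log contrasts only for weighted geometric means. For every other baseline, including the sum, it can have spurious local minima in a correctly specified one-parameter model. We also treat criteria that see only a recommended treatment or only a priority ranking. The former can be doubly robust exactly when the normalized baseline lies between the two largest means. The latter can be doubly robust exactly when the level curves of the baseline are certain hyperbolas, which again excludes the sum. Risk bounds with product bias are given for the geometric mean.

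## 1 Introduction

Individualized treatment decisions depend on how the conditional mean outcomes $\mu_t(X)=E(Y_t\mid X)$ compare across treatments. For non-negative outcomes, ratios are often the preferred comparison (Richardson et al., 2017; Yadlowsky et al., 2021). For two treatments coded as $T=\pm1$, Liang and Yu (2020) showed that all scale-invariant contrasts are monotone functions of $\log(\mu_1/\mu_{-1})$. They proposed to estimate this function by minimizing the average of

$$\pi_T^{-1}\{Ye^{-Tf(X)}+T(S-Y)f(X)\},\tag{1}$$

where $\pi_T$ is the propensity score and $S=\mu_1+\mu_{-1}$.

This loss has three attractive properties. It is convex in $f$. It is doubly robust, in that its population minimizer is correct if either $\pi$ or $S$ is correct. Finally, its outcome nuisance is a single function that does not restrict the contrast. The last property matters because a correct model for all the $\mu_t$ would already contain the answer.

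Other approaches give up at least one of these properties. van der Laan et al. (2024) noted that the usual augmented loss for a conditional risk ratio can be non-convex, and restored convexity by adjusting outcome models for both arms. The orthogonal learners of Ge and Díaz (2026) and Fuchs and Kreiss (2026) leave remainders that are quadratic in a nuisance error. For absolute contrasts, Meng and Qiao (2022) gave a doubly robust least squares loss for several treatments. Fan et al. (2017) and Arno et al. (2026) gave concordance criteria that target rankings by absolute benefit.

However, the sum is only one way to summarize a patient's outcome level. It is unclear whether (1) depends on this choice, and whether its properties survive with more treatments, or when only a recommendation or a ranking is reported. In this paper we ask which baselines admit a doubly robust criterion for each task. To our knowledge, this question has not been studied. Table 1 gives the answers.

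**Table 1.** Baselines that admit a doubly robust criterion.

| Reported object | Two treatments | Three or more treatments |
|---|---|---|
| Contrast, any loss | all | M-estimates of scale |
| Contrast, convex loss | all | weighted geometric means |
| Best treatment | all | those between the two largest means |
| Priority ranking | hyperbolic baselines | not considered |

Our arguments use several classical ideas. The first step in the proof of Theorem 1 is a version of the representation of scoring functions for a mean by Savage (1971). The rigidity that appears at three treatments parallels the uniqueness of the logarithmic score (Shuford et al., 1966) and of additive utility (Debreu, 1960). Condition (3) below is known in economics as implicit additivity (Hanoch, 1975). Proper scores for rankings of binary outcomes were studied by Byrne (2016), and skew-symmetric bilinear comparisons by Fishburn (1982).

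## 2 Modeling the baseline

Let $T\in\{1,\dots,K\}$ and $Y\ge0$. We assume consistency, no interference and no unmeasured confounding, and that $\pi_t(X)=\mathrm{pr}(T=t\mid X)$ and $\mu_t(X)$ are positive. The relative contrast is the vector $\theta$ with

$$\theta_t=\log\mu_t-K^{-1}\sum_s\log\mu_s .$$

It lies in $\mathbb H=\{f\in\mathbb R^K:\sum_tf_t=0\}$. For $K=2$, the difference $\theta_1-\theta_2$ is the contrast of Liang and Yu (2020).

A *baseline* is a continuous function $B:(0,\infty)^K\to(0,\infty)$ that is strictly increasing in each argument and satisfies $B(\lambda\mu)=\lambda B(\mu)$ for $\lambda>0$. Examples are the sum $S$, the power means, and the geometric mean $G$. Define

$$\mathcal M=\{m:B(m)=1\},\qquad m(f)=e^f/B(e^f),$$

with the exponential taken coordinatewise. The map $f\mapsto m(f)$ is a homeomorphism from $\mathbb H$ onto $\mathcal M$, and $\mu=B(\mu)\,m(\theta)$. Thus baseline and contrast vary independently and together determine the means. We write $I_t$ for the range of $m_t$, which is an open interval.

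A *loss* is any real function $\ell(f;T,Y;\tilde\pi,b)$, where $\tilde\pi$ and $b>0$ are working values for $\pi$ and $B(\mu)$. Minimization over all functions $f(X)$ can be done at each covariate value, so we fix $X$ and suppress it. With outcome law $P_t$ in arm $t$, the risk is

$$R(f)=\sum_t\pi_tE_{P_t}\,\ell(f;t,Y;\tilde\pi,b).\tag{2}$$

We call $\ell$ *doubly robust* if $\theta$ minimizes $R$ whenever $\tilde\pi=\pi$ or $b=B(\mu)$, and is the only minimizer when both hold. We require this for all positive propensities and all finitely supported outcome laws on $[0,\infty)$ with positive means. The losses we construct have more: their minimizer is unique in both cases, for all laws with finite means.

Two losses are *equivalent* if they agree after multiplication by a factor $c(\tilde\pi,b)>0$ and addition of a term free of $f$.

## 3 Doubly robust criteria

In this section we treat the tasks in Table 1 in turn. Proofs are in the supplemental materials.

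### 3.1 Existence and uniqueness of a loss

Suppose that there are continuous, strictly increasing functions $g_t$ on $I_t$ such that

$$\sum_{t=1}^Kg_t\{\mu_t/B(\mu)\}=0\quad\text{for all }\mu.\tag{3}$$

This says that $B(\mu)$ is an M-estimate of scale computed from $\mu_1,\dots,\mu_K$. To such functions we attach the loss

$$\ell(f;T,Y;\tilde\pi,b)=\frac1{\tilde\pi_T}\int_{m_T(0)}^{m_T(f)}\Big(b-\frac Yu\Big)\,dg_T(u).\tag{4}$$

**Theorem 1.** *For $K\ge2$, condition (3) implies that (4) is doubly robust. For $K\ge3$, a doubly robust loss exists only if (3) holds. The $g_t$ are then unique up to additive constants and a common positive factor, and every doubly robust loss is equivalent to (4).*

With two treatments, every baseline satisfies (3) in infinitely many ways. With three or more, the baseline determines the loss, and some smooth symmetric baselines have none (Section 5).

For the power mean of order $r$, we have $dg_t(u)=u^{r-1}du$. The loss is then the inverse probability weighted quasi-deviance of $Y$ about $b\,m_T(f)$ with variance function $u^{2-r}$. So the quadratic, arithmetic, geometric and harmonic means force the Gaussian, Poisson, gamma and inverse Gaussian deviances, respectively.

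### 3.2 Convexity

A convex loss turns a linear or spline model for the log contrasts into a convex program. For $K=2$, write $z=f_1-f_2$, $\tau_1=1$ and $\tau_2=-1$, and regard $m$ as a function of $z$.

**Theorem 2.** *(a) For $K=2$, every baseline has exactly one doubly robust loss that is convex in $f$, up to equivalence. It is*

$$\frac{\tau_T}{\tilde\pi_T}\int_0^z\Big\{b-\frac{Y}{m_T(v)}\Big\}dv.\tag{5}$$

*(b) For $K\ge3$, the following are equivalent.*

1. *$B$ is a multiple of $\prod_t\mu_t^{w_t}$, with $w_t>0$ and $\sum_tw_t=1$.*
2. *Some doubly robust loss is convex in $f$.*
3. *Some doubly robust loss has the following property: whenever $b=B(\mu)$, the restriction of $R$ to any line through $\theta$ has no local minimum other than $\theta$.*

For $B=S$ we have $1/m_T(v)=1+e^{-\tau_Tv}$, and (5) is equivalent to (1). The loss of Liang and Yu (2020) is therefore the only convex doubly robust loss for their baseline. With more treatments, the only doubly robust loss for the sum is

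$$\tilde\pi_T^{-1}\{b\,p_T(f)-Y\log p_T(f)\},\qquad p_t(f)=e^{f_t}\Big/\sum_se^{f_s}.\tag{6}$$

By part (b), its population risk can have spurious local minima even when the baseline and the contrast model are both correct. For the geometric mean we obtain instead the convex loss

$$\ell_G(f)=\tilde\pi_T^{-1}\{Ye^{-f_T}+bf_T\},\qquad f\in\mathbb H .\tag{7}$$

One might hope to recover convexity for other baselines by asking only for Neyman orthogonality (Foster and Syrgkanis, 2023). The next result rules this out.

**Proposition 1.** *Let $\ell$ be convex and differentiable in $f$, with gradient continuously differentiable in $(\tilde\pi,b)$. Suppose that, for every law, at $(\tilde\pi,b)=(\pi,B(\mu))$ the contrast $\theta$ is the unique minimizer of $R$ and the derivatives of $\nabla R(\theta)$ in $\tilde\pi$ and $b$ vanish. Then $\ell$ is doubly robust.*

The reference-arm baseline $B=\mu_K$ of multiplicative structural mean models (Robins, 1994) is not strictly increasing, so it lies outside our definition. It is the degenerate geometric mean with $w_K=1$. It also has a convex doubly robust loss, namely a sum of $K-1$ two-arm losses against arm $K$.

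### 3.3 Scoring a recommended treatment

Classification approaches report a treatment $d\in\{1,\dots,K\}$ without a contrast. We call a loss $\ell(d;T,Y;\tilde\pi,b)$ doubly robust if a strictly best treatment uniquely minimizes its risk whenever either working value is correct. In this subsection only, we drop the monotonicity of $B$. Let $\mu_{(1)}\ge\mu_{(2)}$ be the two largest means.

**Theorem 3.** *A doubly robust loss for the best treatment exists if and only if*

$$\mu_{(2)}\le B(\mu)/B(\mathbf 1)\le\mu_{(1)}\quad\text{for all }\mu.$$

*In that case $-I(T=d)\{Y-b/B(\mathbf 1)\}/\tilde\pi_T$ is such a loss.*

The displayed loss is of the residual weighted type of Zhou et al. (2017). For $K=2$, every increasing baseline qualifies. For $K\ge3$, no strictly increasing baseline does, because the condition forces $B(1,1,u,\dots,u)=B(\mathbf 1)$ for all $u<1$. The average of the two largest means qualifies.

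### 3.4 Scoring a priority ranking

Let $K=2$ and $\zeta=\log(\mu_1/\mu_2)$. Under a monotone single index model for $\zeta$, the index alone determines who is treated first. It is therefore natural to score a ranking without supplying a link function.

A *ranking score* is any real function $\phi$ of $n$ independent test records $O=(T,Y,\tilde\pi(X),b(X))$, listed from highest to lowest priority. We call $\phi$ doubly robust if the following holds in every population where $\tilde\pi=\pi$ throughout or $b=B(\mu)$ throughout: the expected score is maximized by exactly those rankings that never place a smaller $\zeta$ above a larger one. For the necessity part below, populations with finitely many covariate values suffice. A ranking is then a linear order of these values.

We call $B$ *hyperbolic* if, for some $a_1,a_2\ge0$ and $\kappa>0$,

$$\mathcal M=\{m:\ (m_1-a_1)(m_2-a_2)=\kappa,\ \ m_1>a_1\}.\tag{8}$$

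**Theorem 4.** *A doubly robust ranking score exists for some $n$ if and only if $B$ is hyperbolic. In that case $n=2$ suffices. For a record $O$ ranked above $O'$, one can take*

$$\phi(O,O')=\frac1{\tilde\pi_T\tilde\pi'_{T'}}\times\begin{cases}(Y-a_1b)(Y'-a_2b')-\kappa bb',&(T,T')=(1,2),\\ \kappa bb'-(Y-a_2b)(Y'-a_1b'),&(T,T')=(2,1),\\ a_2(Yb'-Y'b),&(T,T')=(1,1),\\ a_1(Y'b-Yb'),&(T,T')=(2,2).\end{cases}\tag{9}$$

The level curve of $S$ is straight. Thus, although $(\pi,S)$ supports the doubly robust loss (1), it supports no doubly robust ranking score at any test sample size.

Among power means, exactly the geometric and harmonic means are hyperbolic. For $r>0$ the level curve is bounded, and for $r<0$ it approaches its asymptote at the rate $m_1^r$, which forces $r=-1$. The harmonic mean has $(a_1,a_2,\kappa)=(1/2,1/2,1/4)$. The geometric mean has $(0,0,1)$ and gives

$$\phi_G(O,O')=\tau_T\,I(T\ne T')\,\frac{YY'-bb'}{\tilde\pi_T\tilde\pi'_{T'}}.\tag{10}$$

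## 4 Theoretical properties

In this section we study (7) and (10) with estimated nuisance functions $\hat\pi$ and $\hat G$. We write $\|\cdot\|$ for the $L_2$ norm under the law of $X$, and use the following conditions.

**(C.1)** For a constant $C$, we have $Y\le C$, $0<\hat G\le C$, and $\mu_t,\pi_t,\hat\pi_t\ge1/C$.

**(C.2)** The estimates $\hat\pi$ and $\hat G$ and $N$ candidates are constructed independently of a sample of size $n\ge2$.

**(C.3)** Candidate contrasts take values in $\mathbb H$ and are bounded by $C$. Candidate rankings $r(X)$ have continuous distributions.

Let $\hat f$ minimize the sample average of (7) over the candidate contrasts. For $K=2$, let $\hat r$ maximize

$$\sum_{i\ne j}\mathrm{sign}\{r(X_i)-r(X_j)\}\,\phi_G(O_i,O_j)$$

over the candidate rankings. We measure ranking error by the weighted Kendall distance

$$\mathcal K(r)=E\big[\,|\zeta-\zeta'|\,I\{(r-r')(\zeta-\zeta')<0\}\big],$$

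where primes refer to an independent patient.

**Theorem 5.** *Assume (C.1)–(C.3), and put $L=\log(2N/\delta)$ for $0<\delta<1$. There is a constant $C'$, depending only on $C$ and $K$, such that each of the following holds with probability at least $1-\delta$:*

$$\|\hat f-\theta\|^2\le C'\Big\{\min_f\|f-\theta\|^2+L/n+\big\|(\hat G-G)(\hat\pi-\pi)\big\|^2\Big\},$$

$$\mathcal K(\hat r)\le C'\Big\{\min_r\mathcal K(r)+(L/n)^{1/2}+\|\hat G-G\|\,\|\hat\pi-\pi\|\Big\}.$$

The proof follows the usual pattern of orthogonal learning (Foster and Syrgkanis, 2023). Neither bound contains a term in one nuisance error alone, and neither requires both nuisance estimates to be consistent.

## 5 Examples

**A spurious minimum for the sum.** Let $K=3$, $\mu=(4,16,1)/21$ and $b=S=1$. The model $f=\xi\,(0,1,-1)$ is correct at $\xi=\log4$. Take $\tilde\pi$ uniform and $\pi=(30,1,1)/32$. With $Z=1+2\cosh\xi$, the derivative of the risk of (6) is a positive multiple of

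$$\frac{2\sinh\xi}{Z}\Big\{1+29\Big(\frac4{21}-\frac1Z\Big)\Big\}-\frac57 .$$

This equals $-10/7$ at $\xi=-\log4$ and $2/49$ at $\xi=-\log2$. A local minimum lies between these values, and it recommends the worst treatment. By Theorem 1, every doubly robust loss based on $S$ has this defect.

**A baseline with no doubly robust loss.** Let $K=3$ and $B=\{\mu_1\mu_2\mu_3(\mu_1+\mu_2+\mu_3)\}^{1/4}$. On $\mathcal M$, the pair $(m_1,m_2)$ ranges over the whole quadrant.

Suppose (3) holds, and vary $(m_1,m_2)$ with $m_3$ fixed. Since $g_2$ is differentiable somewhere, $g_1$ is differentiable everywhere, and symmetrically so is $g_2$. With $s=m_1+m_2+m_3$, we get

$$m_1g_1'(m_1)(s+m_2)=m_2g_2'(m_2)(s+m_1).$$

If either derivative vanished at one point, both would vanish identically, so both are positive. As $m_1\to0$ with $m_2$ fixed, $s\to\infty$, which shows that $m_2g_2'(m_2)$ is constant. Likewise $m_1g_1'(m_1)$ is constant. But $(s+m_1)/(s+m_2)$ is not constant, a contradiction.

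## 6 Conclusion

For estimating a relative contrast between two treatments, the baseline can be chosen freely. This freedom disappears once a third treatment is added or only a ranking is reported. Among power means, the geometric mean alone supports both a convex doubly robust loss for any number of treatments and a doubly robust ranking score.

Two questions remain. Our necessity results allow outcomes of arbitrary size, and a known upper bound might permit further losses. We have also not studied how the weights of the geometric mean affect efficiency.

## Supplemental Materials

We identify $f$ with $m(f)$. Continuity and strict monotonicity of $B$ give the following fact.

**(F)** Near any point of $\mathcal M$, any $K-1$ coordinates range over an open set. The remaining coordinate is a continuous function of them, strictly decreasing in each.

### Proof of Theorem 1

*Sufficiency.* If $b=B(\mu)$, then $\mu_t=b\,m_t(\theta)$ and

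$$R(f)-R(\theta)=b\sum_t\frac{\pi_t}{\tilde\pi_t}D_t(f),\qquad D_t(f)=\int_{m_t(\theta)}^{m_t(f)}\Big\{1-\frac{m_t(\theta)}u\Big\}dg_t(u).\tag{A.1}$$

Each $D_t$ is continuous and non-negative, and vanishes exactly when $m_t(f)=m_t(\theta)$. So $\theta$ is the unique minimizer. If $\tilde\pi=\pi$, the terms of $R$ containing $b$ sum to zero by (3). We may then replace $b$ by $B(\mu)$ and apply (A.1).

*Necessity.* Fix $(\tilde\pi,b)$, and put $L_t(y,m)=\tilde\pi_t\,\ell(m;t,by;\tilde\pi,b)$. Take a law with the correct baseline and let $\pi_t\to1$. For all $m,m'\in\mathcal M$ and every finitely supported $P$ with mean $m_t$, this gives

$$E_PL_t(Y,m)\le E_PL_t(Y,m').\tag{A.2}$$

Below, $\Delta h$ denotes $h(m')-h(m)$. Steps 1 and 2 hold for all $K\ge2$.

*Step 1: differences of the loss are affine in $y$.* Let $P$ and $P'$ have the same mean, and put $k(m)=E_PL_t(Y,m)-E_{P'}L_t(Y,m)$. Fix a compact interval $J\subset I_t$. For $\epsilon$ small and $y_0$ large, each $u\in J$ is the mean of $\epsilon P+(1-\epsilon)U_u$ for some law $U_u$ on $\{0,y_0\}$.

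The expected loss under this mixture is $F(m)-u\sigma(m)$, where $\sigma(m)=\{L_t(0,m)-L_t(y_0,m)\}/y_0$ and $F$ is free of $u$. Replacing $P$ by $P'$ subtracts $\epsilon k(m)$.

Let $m_t\le m'_t$ lie in $J$. Applying (A.2) at $u=m_t$ and at $u=m_t'$ shows that both $\Delta F$ and $\Delta F-\epsilon\Delta k$ lie in $[m_t\Delta\sigma,\ m'_t\Delta\sigma]$. Hence

$$\epsilon|\Delta k|\le(m'_t-m_t)\,\Delta\sigma .$$

Join $m$ to $m'$ by $j$ steps in $\mathcal M$ with equal increments in the $t$th coordinate. Summing gives the same bound divided by $j$, so $k$ is constant.

Thus the expectation of $L_t(Y,m)-L_t(Y,m(0))$ depends only on the mean of $Y$. It follows that

$$L_t(y,m)-L_t(y,m(0))=\beta_t(m)-y\,\alpha_t(m)$$

for some functions $\alpha_t$ and $\beta_t$. Now (A.2) gives

$$m_t\,\Delta\alpha_t\le\Delta\beta_t\le m'_t\,\Delta\alpha_t.\tag{A.3}$$

In particular, $m_t<m'_t$ implies $\Delta\alpha_t\ge0$ and $\Delta\beta_t\ge0$.

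*Step 2: the intercepts cancel.* Take $\pi=\tilde\pi$ and means $\lambda bm$. Then $\sum_t\{\beta_t(m')-\lambda m_t\alpha_t(m')\}$ is minimized at $m'=m$. Letting $\lambda\to0$ shows that every $m$ minimizes $\sum_t\beta_t$. Therefore

$$\sum_t\beta_t(m)=0\quad\text{on }\mathcal M.\tag{A.4}$$

*Step 3: the form of the loss.* By Step 1, there is a non-decreasing $g_t$ on $I_t$ with $g_t(m_t-)\le\beta_t(m)\le g_t(m_t+)$. We claim that $g_1$ is continuous at any $u\in I_1$.

Choose $m\in\mathcal M$ with $m_1=u$ such that every other $m_t$ is a continuity point of $g_t$. This is possible by (F) because $K\ge3$. Indeed, solve for $m_2$, first adjust $m_4,\dots,m_K$, and then let $m_3$ avoid the countably many values for which $m_2$ or $m_3$ is a jump point. Now approach $m$ from both sides, varying only the first two coordinates. Then (A.4) gives $g_1(u-)=g_1(u+)$.

The same argument applies to each $t$, so $\beta_t(m)=g_t(m_t)$ with $g_t$ continuous. Applying (A.3) along fine partitions yields

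$$\alpha_t(m)=\int_{m_t(0)}^{m_t}u^{-1}dg_t(u).$$

Suppose that $g_1$ is constant on an open interval. Start from a point $m$ with $m_1$ in that interval, and move $m_1$ and $m_2$ slightly within $\mathcal M$. By (A.4), no $\beta_t$ changes, and hence no $\alpha_t$ changes. Two distinct contrasts then have identical losses, contradicting uniqueness of the minimizer. So every $g_t$ is strictly increasing. This proves (3), and shows that for the fixed $(\tilde\pi,b)$ the loss is equivalent to (4).

*Step 4: uniqueness.* Let $(\bar g_t)$ also satisfy (3), and put $h_t=\bar g_t\circ g_t^{-1}$. By (F), the vector $\eta=(g_t(m_t))_t$ ranges over an open subset of $\mathbb H$, on which $\sum_th_t(\eta_t)=0$. Take the mixed second difference in the directions $e_1-e_2$ and $e_1-e_3$. For small $\delta$ and $\delta'$,

$$h_1(\eta_1+\delta+\delta')-h_1(\eta_1+\delta)-h_1(\eta_1+\delta')+h_1(\eta_1)=0 .$$

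Being continuous, $h_1$ is locally affine, and hence affine. The same holds for every $h_t$, and moving in the direction $e_t-e_s$ shows that the slopes agree. In particular, the families obtained in Step 3 for different $(\tilde\pi,b)$ are proportional up to constants. ∎

### Proof of Theorem 2

*(a)* The function $m_1(z)$ is strictly increasing and $m_2(z)$ is strictly decreasing. Hence $g_t\{m_t(z)\}=\tau_tz$ defines a solution of (3), for which (4) is (5). This loss is convex because $-\tau_t/m_t(z)$ is increasing.

Conversely, take a convex doubly robust loss. Setting $y=0$ shows that $\beta_1$ and $\beta_2$ are convex in $z$. By (A.4) they are affine, so $\beta_t=c\,\tau_tz$ with $c\ge0$. Then (A.3) determines $\alpha_t$ as in Step 3, and uniqueness of the minimizer gives $c>0$.

*(b)* Under statement 1, $\log m_t(f)$ is affine in $f$, and we can take $g_t(u)=w_t\log\{u/m_t(0)\}$. Then (4) is the sum of an affine function and a non-negative multiple of the exponential of an affine function. This gives statement 2. Statement 2 implies statement 3 by Theorem 1 and (A.1).

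Assume statement 3. We first show that each $m_t$ is monotone along every line in $\mathbb H$. If not, the intermediate value theorem gives points $f^1,f^2,f^3,f^4$, in this order on a line, such that $m_t(f^1)=m_t(f^3)$ and both $m_t(f^2)$ and $m_t(f^4)$ differ from this value.

Take $\theta=f^1$ and the correct baseline. Then $D_t(f^3)=0$, whereas $D_t(f^2)$ and $D_t(f^4)$ are positive. By Theorem 1 and (A.1), for $\pi_t$ near one we have $R(f^3)<\min\{R(f^2),R(f^4)\}$. So $R$ has a local minimum on the line between $f^2$ and $f^4$, contrary to statement 3.

For each $u\in I_t$, the open set $\{m_t<u\}$ and its complement are therefore convex and non-empty. Thus $\{m_t<u\}$ is a half-space. These half-spaces are nested, so they share a normal $\nu_t$, and $m_t(f)=h_t(\nu_t^\top f)$. The function $h_t$ is strictly monotone, since by (F) $m_t$ is not constant on an open set.

Fix $s\ne t$. Because $K\ge3$, (F) provides two points with equal $m_s$ and different $m_t$. Their difference $v$ satisfies $\nu_s^\top v=0\ne\nu_t^\top v$. Along a line in direction $v$, the function

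$$\log m_t(f)=\log m_s(f)+f_t-f_s$$

is affine, while $\nu_t^\top f$ takes every real value. Hence $\log h_t$ is affine, and so is $\log B(e^f)=f_t-\log m_t(f)$ on $\mathbb H$. Homogeneity and strict monotonicity now give statement 1. ∎

### Proof of Proposition 1

Put $\Psi_t(\tilde\pi,b)=E_{P_t}\nabla_f\ell(\theta;t,Y;\tilde\pi,b)$. For every $\pi$,

$$\sum_t\pi_t\Psi_t\{\pi,B(\mu)\}=0 .$$

Differentiate along the simplex. Orthogonality removes the derivative through the working propensity, so all the $\Psi_t\{\pi,B(\mu)\}$ are equal, and hence zero. Since $\pi$ was arbitrary, $\nabla R(\theta)=0$ whenever the baseline is correct.

It follows that $\nabla_f\ell(f;t,y;\tilde\pi,b)$ has mean zero under every finitely supported law with mean $b\,m_t(f)$. Considering one-point and two-point laws shows that it equals $\{y-b\,m_t(f)\}u_t(f;\tilde\pi,b)$ for some vector $u_t$. When $\tilde\pi=\pi$, we therefore have

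$$\nabla R(\theta)=\{B(\mu)-b\}\sum_t\pi_tm_t(\theta)u_t(\theta;\pi,b).$$

Orthogonality in $b$ says that the sum vanishes at $b=B(\mu)$. Rescaling $\mu$ changes $B(\mu)$ arbitrarily and leaves $\theta$ fixed, so the sum vanishes for all $b$. In both cases $\theta$ is stationary, and convexity makes it a minimizer. ∎

### Proof of Theorem 3

Normalize $B(\mathbf 1)=1$. The displayed loss has risk $-(\pi_d/\tilde\pi_d)(\mu_d-b)$. If $\tilde\pi=\pi$, the best treatment minimizes it. If $b=B(\mu)\in[\mu_{(2)},\mu_{(1)}]$, the risk is non-positive at the best treatment and non-negative elsewhere. It vanishes at both the best treatment and another one only when their means are tied.

For necessity, fix $\tilde\pi$ and $b=1$, and use outcomes in $\{0,y_0\}$ with $y_0>1$. For $d\ne d'$, let $A_t(\mu_t)$ be $\tilde\pi_t$ times the expected value in arm $t$ of $\ell(d')-\ell(d)$. Each $A_t$ is affine.

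When $\pi=\tilde\pi$, the sum $\sum_tA_t(\mu_t)$ is positive where $d$ is strictly best and negative where $d'$ is strictly best. It vanishes on their common boundary, so it equals $\lambda(\mu_d-\mu_{d'})$ with $\lambda>0$.

Next take $\mu\in\mathcal M$ and let $\pi_t\to1$. Then $A_t(\mu_t)\ge0$ where $d$ is strictly best, and $A_t(\mu_t)\le0$ where $d'$ is. The point $\mathbf 1$ lies in the closure of both regions of $\mathcal M$, so $A_t(1)=0$. Hence

$$A_d(\mu_d)=\lambda(\mu_d-1),\qquad A_{d'}(\mu_{d'})=\lambda(1-\mu_{d'}).$$

Thus $\mu_{d'}\le1\le\mu_d$ whenever $d$ is strictly best and $\mu\in\mathcal M\cap(0,y_0)^K$. Since $y_0$ and $d'$ are arbitrary, continuity and homogeneity give the result. ∎

### Proof of Theorem 4

*Sufficiency.* If $\tilde\pi=\pi$, adding the four cases of (9) gives

$$E(\phi\mid X,X')=\mu_1\mu_2'-\mu_2\mu_1',$$

which has the sign of $\zeta-\zeta'$. If $b=B(\mu)$, write $\mu=bm$ and $\mu'=b'm'$. By (8), the four cases have conditional means $bb'$ times

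$$(m_1-m_1')(m_2'-a_2),\quad(m_1-m_1')(m_2-a_2),\quad a_2(m_1-m_1'),\quad a_1(m_2'-m_2).$$

The first two have the sign of $\zeta-\zeta'$, and the last two have that sign or vanish. They enter with positive weights. Since $\phi$ is antisymmetric, in either situation the expected score is maximized exactly by ordering every pair according to $\zeta$.

*Necessity.* Take $\tilde\pi\equiv(1/2,1/2)$, $b\equiv1$ and outcomes in $\{0,y_0\}$. We choose $y_0$ larger than all means on the bounded arcs of $\mathcal M$ under consideration.

Let $V_t(p)$ be the law of $(T,Y)$ with $T=t$ and $EY=p$. It is affine in $p$. A patient has law $Q=\pi_1V_1(\mu_1)+\pi_2V_2(\mu_2)$. We call $Q$ *balanced* if $\pi=(1/2,1/2)$, and *normalized* if $\mu\in\mathcal M$. The score is proper on populations of balanced laws and on populations of normalized laws.

Let $\Phi(Q_1,\dots,Q_n)$ be the expected score of $n$ patients in the listed order, extended multilinearly. Consider strata with masses $\rho_j$ and laws $Q_j$, ranked in the order $1,\dots,J$, and put $v_j=\rho_jQ_j$. The expected score is

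$$M(v_1,\dots,v_J)=\sum_{n_1+\dots+n_J=n}\frac{n!}{n_1!\cdots n_J!}\,\Phi(v_1^{n_1},\dots,v_J^{n_J}),$$

where $v_j^{n_j}$ denotes $n_j$ repetitions. This is homogeneous, so the masses need not sum to one.

Fix a list of $n-2$ strata with a marked gap, which we call a *context*. Insert two further strata in the gap. Terms that involve at most one of them do not depend on their order, so

$$M(\dots,\epsilon Q,\epsilon Q',\dots)-M(\dots,\epsilon Q',\epsilon Q,\dots)=\epsilon^2W(Q,Q')+O(\epsilon^3).$$

The form $W$ is bilinear and antisymmetric. It is a polynomial in the context masses, and the coefficient of their product is

$$n!\,\{\Phi(\dots,Q,Q',\dots)-\Phi(\dots,Q',Q,\dots)\}.\tag{A.5}$$

Call an interval $(l,u)$ a *window* if some context has the following properties:

- its laws are balanced, normalized and ranked correctly;
- $\zeta\ge u$ before the gap and $\zeta\le l$ after it;
- $W$ does not vanish identically on balanced laws.

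For such a context, propriety gives

$$W(Q,Q')\ge0\quad\text{if }u>\zeta(Q)\ge\zeta(Q')>l,\tag{A.6}$$

provided that $Q$ and $Q'$ are both balanced or both normalized.

*Step 1: over a window, $\mathcal M$ is an arc of the form (8).* By antisymmetry, we can write

$$W\{V_1(p),V_1(p')\}=\gamma_1(p-p'),\qquad W\{V_2(q),V_2(q')\}=\gamma_2(q'-q),$$

$$W\{V_1(p),V_2(q)\}=H(p,q)=\lambda pq+c_1p+c_2q+c_0 .$$

For balanced laws with means $(p,q)$ and $(p',q')$,

$$4W=(\gamma_1+c_1)(p-p')-(\gamma_2+c_2)(q-q')+\lambda(pq'-p'q).$$

By (A.6) and antisymmetry, this vanishes whenever $(p',q')$ is proportional to $(p,q)$ and $\log(p/q)\in(l,u)$. Hence $c_1=-\gamma_1$ and $c_2=-\gamma_2$. Since $W$ is not identically zero on balanced laws, (A.6) gives $\lambda>0$. So

$$H(p,q)=\lambda\{(p-a_1)(q-a_2)-\kappa\},\qquad a_1=\gamma_2/\lambda,\quad a_2=\gamma_1/\lambda,$$

for some real $\kappa$.

Now apply (A.6) to normalized laws with contrasts $z\ge z'$ in the window, and send each of the two propensities to zero or one. The cases with equal treatments give $\gamma_1,\gamma_2\ge0$. The other two cases give

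$$H\{m_1(z),m_2(z')\}\ge0\ge H\{m_1(z'),m_2(z)\}.$$

Taking $z=z'$ shows that $H$ vanishes on the arc. For $z>z'$, we then have

$$0\le H\{m_1(z),m_2(z')\}=\lambda\{m_1(z)-a_1\}\{m_2(z')-m_2(z)\}.$$

So $m_1\ge a_1$ on the arc, strictly because the window is open. Symmetrically, $m_2>a_2$. Hence $\kappa>0$.

*Step 2: every bounded interval is a window.* Take any bounded open arc of $\mathcal M$. Incorrect rankings are strictly worse, so $\Phi$ is not symmetric on balanced laws with means in that arc. Therefore (A.5), for some position of the gap, is a non-zero multi-affine function of the $n$ mean vectors on that arc.

Suppose that the arc is straight. Then (A.5) is a non-zero polynomial in the $n$ positions along the arc. It is thus non-zero at some configuration with strictly decreasing contrasts. For suitable positive context masses, $W$ is then non-zero, and we obtain a window within the arc. This contradicts Step 1, since a hyperbola with $\kappa>0$ contains no segment.

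Hence every arc affinely spans the plane. Given $(l,u)$, assign to the context $n-2$ disjoint arcs, in the correct order and on the appropriate sides of $(l,u)$. A non-zero multi-affine function cannot vanish on a product of affinely spanning sets. We can therefore choose context laws in these arcs for which (A.5) is non-zero at some balanced $Q$ and $Q'$. Choosing the masses as before shows that $(l,u)$ is a window.

Three non-collinear points determine $(a_1,a_2,\kappa)$, so these constants are the same for all windows. Thus $\mathcal M$ is contained in the branch in (8). Both curves meet each positive ray exactly once, so they coincide. ∎

### Proof of Theorem 5

We condition on the independent data in (C.2), and let $\lesssim$ and $\asymp$ hide constants depending on $C$ and $K$. Put $\omega_t=\pi_t/\hat\pi_t$ and $d=f-\theta$. Since $\mu_t=Ge^{\theta_t}$ and $\sum_td_t=0$,

$$E\{\ell_G(f)-\ell_G(\theta)\mid X\}=G\sum_t\omega_t(e^{-d_t}-1+d_t)+(\hat G-G)\sum_t(\omega_t-1)d_t .$$

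The first term has expectation $\asymp\|d\|^2$. The second has expectation $\lesssim\varrho\|d\|$ in absolute value, where $\varrho=\|(\hat G-G)(\hat\pi-\pi)\|$.

Also $|\ell_G(f)-\ell_G(\theta)|\lesssim|d(X)|$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the sampling error of this difference is $\lesssim\|d\|(L/n)^{1/2}+L/n$ for every candidate. Comparing $\hat f$ with the best candidate $f^*$ gives

$$\|\hat f-\theta\|^2\lesssim\|f^*-\theta\|^2+\{\varrho+(L/n)^{1/2}\}(\|\hat f-\theta\|+\|f^*-\theta\|)+L/n .$$

The first bound follows from Young's inequality.

For the ranking, $E(\phi_G\mid X,X')=A+\mathcal E$, where

$$A=GG'\big[\omega_1\omega_2'\{e^{(\zeta-\zeta')/2}-1\}+\omega_2\omega_1'\{1-e^{-(\zeta-\zeta')/2}\}\big],$$

$$\mathcal E=(\omega_1\omega_2'-\omega_2\omega_1')(GG'-\hat G\hat G').$$

Here $A$ has the sign of $\zeta-\zeta'$ and $|A|\asymp|\zeta-\zeta'|$. Thus

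$$E|A|-E\{\mathrm{sign}(r-r')A\}\asymp\mathcal K(r).$$

The Cauchy–Schwarz inequality gives $E|\mathcal E|\lesssim\|\hat G-G\|\,\|\hat\pi-\pi\|$. By the inequality of Hoeffding (1963) for U-statistics and a union bound, with probability at least $1-\delta$ the sampling error of the averaged criterion is $\lesssim(L/n)^{1/2}$ for every candidate. Comparing $\hat r$ with the best candidate proves the second bound. ∎
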